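# Error of the free probability approximation to the integrated density of states in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Anderson Hamiltonian on $\mathbb Z^d$ with iid site energies and real finite-range hopping of cubic symmetry. We prove that free convolution reproduces its integrated density of states to within $C(\log d)^{56}/d$. The constant is absolute, so the bound covers every energy, every single-site distribution and every noise strength. The power of $d$ is optimal. For nearest-neighbor hopping $(2d)^{-1/2}$ and fixed Gaussian noise, we also determine the $1/d$ term on bounded intervals of real energies. It is a single crossing diagram.

---

The density of states (DOS) of a disordered solid is often computed by replacing the random potential with a self-consistent homogeneous medium. This is the coherent potential approximation [1], and it amounts to treating potential and hopping as freely independent [2]. Chen *et al.* [3] found it remarkably accurate for the Anderson chain at weak, moderate and strong noise. They traced the first discrepancy to one term of the eighth moment, but left open whether their moment expansion converges. Work on other lattices [4], like earlier diagrammatic power counting [5,6], indicates that the approximation becomes exact at large coordination number.

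Finitely many moments cannot resolve a sharp energy threshold, and they need not even exist. Here we bound the error itself. On $\mathbb Z^d$, with iid noise and real finite-range hopping of cubic symmetry, the exact and free integrated densities of states satisfy

$$\sup_{E\in\mathbb R}|N_H(E)-N_\boxplus(E)|\le C\,\frac{(\log d)^{56}}{d}\qquad(d\ge2).\tag{1}$$

Nothing is assumed about the single-site law. Binary alloys, heavy tails and band edges are all included, and the law may vary with $d$. We first prove two theorems for finite matrices and then apply them to the lattice.

***Measuring the error.—*** For a probability measure $\rho$ on $\mathbb R$ and $z$ in the upper half-plane $\mathbb C^+$, put

$$g_\rho(z)=\int\frac{d\rho(x)}{x-z},\qquad h_\rho(z)=-\frac1{g_\rho(z)}-z,\qquad N_\rho(z)=-\frac1\pi\int\arg(x-z)\,d\rho(x).$$

Then $\operatorname{Im}h_\rho\ge0$, and $N_\rho(z)$ is the Poisson extension of $N_\rho(E)=\rho(-\infty,E]$. The Kolmogorov distance is therefore

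$$d_K(\rho,\rho')=\sup_{E\in\mathbb R}|N_\rho(E)-N_{\rho'}(E)|=\sup_{z\in\mathbb C^+}|N_\rho(z)-N_{\rho'}(z)|.$$

Let $H=T+V$, where $T$ is a nonscalar real symmetric $n\times n$ matrix and $V$ is diagonal with iid real entries of law $\mu$. Write $\rho_H,\rho_T$ for the mean eigenvalue distributions and $\rho_\boxplus=\mu\boxplus\rho_T$. The subscripts $H,T,\boxplus$ refer to these measures.

***Free convolution and its leading correction.—*** We use two known facts. First, $\boxplus$ is weakly continuous, and $d_K(\mu\boxplus\rho,\mu'\boxplus\rho)\le d_K(\mu,\mu')$ [7]. Second, there are analytic subordination functions $\omega,\xi$ on $\mathbb C^+$, with imaginary parts at least $\operatorname{Im}z$ and asymptotic to $z$ as $z\to i\infty$, such that [8]

$$g:=g_\boxplus(z)=g_\mu(\omega)=g_T(\xi),\qquad\omega+\xi-z=-1/g.\tag{2}$$

Thus $\xi=z+h_\mu(\omega)$ and $\omega=z+h_T(\xi)$. Since $h_T$ is bounded on $\{\operatorname{Im}w\ge\operatorname{Im}z\}$, the Schwarz lemma shows that these two equations have only one solution. Also

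$$N_\boxplus(z)=N_\mu(\omega)+N_T(\xi)-\pi^{-1}\arg g.\tag{3}$$

Indeed, by (2) each side is the imaginary part of a primitive of $g/\pi$, and each tends to $1/2$ as $z\to i\infty$.

Suppose that $G(w)=(T-w)^{-1}$ has constant diagonal for every $w\in\mathbb C^+$. Define a matrix $p_w$ with zero diagonal by

$$p_w(x,y)=\frac{|G_{xy}(w)|^2}{\sum_{y'\ne x}|G_{xy'}(w)|^2}\qquad(x\neq y).$$

The denominator equals $\operatorname{Im}g_T(w)/\operatorname{Im}w-|g_T(w)|^2>0$, so $p_w$ is symmetric and stochastic. We say that such a $T$ has *coordination* $M\ge2$ if

$$\max_{x,y}p_w(x,y)\le\frac1M,\qquad\frac1n\operatorname{tr}\cosh(\sqrt M\,p_w)\le M\qquad\text{for all }w\in\mathbb C^+.\tag{4}$$

We will see that cubic symmetry alone gives $M=d$ for large $d$.

**Theorem 1.** *There is an absolute constant $C$ such that, for every $T$ of coordination $M$ and every law $\mu$,*
$$d_K(\rho_H,\rho_\boxplus)\le C(\log M)^{56}/M.$$

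To identify the error, introduce the single-site phase and scattering amplitude

$$\zeta=\frac{V_x-\bar\omega}{V_x-\omega},\qquad\mathsf t=\frac1{g^2}\Big(g-\frac1{V_x-\omega}\Big).$$

**Theorem 2.** *Let $T$ have coordination $M$, let $0<\kappa\le1/4$, and let $z\in\mathbb C^+$ be a point at which*
$$\mathbb E|\zeta-\mathbb E\zeta|^2-|\mathbb E(\zeta-\mathbb E\zeta)^2|\ge\kappa.\tag{5}$$
*Then*
$$N_H(z)-N_\boxplus(z)=\frac1{4\pi}\operatorname{Im}\Big[(\mathbb E\mathsf t^2)^2\,\frac1n\sum_{x\ne y}G_{xy}(\xi)^4\Big]+O(M^{-1-\kappa/6}).\tag{6}$$
*The implied constant depends only on $\kappa$, and in particular not on $\operatorname{Im}z$.*

The two proofs run in parallel. We start from the homogeneous medium and reveal the true potential at one site after another. Since $n$ is unrestricted, some sites will behave badly. We leave those unrevealed and show that they are rare.

***The error as a change of phase.—*** Fix $z\in\mathbb C^+$. We may assume that $M$ is large. Put $\ell=\log M$ and $\Lambda=\ell^4$. In Case 1, for Theorem 1, let $\epsilon=\Lambda^{13}/M$. In Case 2, for Theorem 2, let $\epsilon=0$. Constants are absolute in Case 1 and may depend on $\kappa$ in Case 2.

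We first mix in a fraction $\epsilon$ of Cauchy noise, which acts as absorption [9]. Let $\mu_w=(1-\epsilon)\mu+\epsilon\mathcal C_w$, where $\mathcal C_w$ is the Cauchy law with transform $g_{\mathcal C_w}(w')=1/(\bar w-w')$. The continuous map $w\mapsto z+h_T(z+h_{\mu_w}(w))$ sends $\{\operatorname{Im}w\ge\operatorname{Im}z\}$ into a bounded part of itself. By Brouwer's theorem it has a fixed point $\omega$. By uniqueness, $\omega$ is the subordination point of $\mu_\omega\boxplus\rho_T$ at $z$. In the proofs, $\xi$ and $g$ refer to this convolution.

Set $S=(T-z+\omega)(T-z+\bar\omega)^{-1}$, a symmetric matrix with $\|S\|<1$. For a diagonal matrix $u$ with $|u_x|\le1$, define

$$R=S(1-uS)^{-1},\qquad r_x=R_{xx},\qquad\Theta(u)=\operatorname{Im}\operatorname{tr}\log(1-uS).$$

The matrix $R$ is symmetric. Replacing $u_w$ by another point $u_w+\tau$ of the closed disc produces the changes

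$$\Delta R_{xy}=\tilde\tau_wR_{xw}R_{wy},\qquad\tilde\tau_w=\frac{\tau}{1-\tau r_w},\qquad\Delta\Theta=\arg(1-\tau r_w)\in(-\pi,\pi).\tag{7}$$

Since $R=S(1+uR)$ and $S$ is a contraction, we have the Ward inequality

$$R^*(1-|u|^2)R\preceq1+uR+(uR)^*.\tag{8}$$

For any diagonal $V$ with $\operatorname{Im}V\le0$, the choice $u=(V-\bar\omega)(V-\omega)^{-1}$ gives

$$1-uS=(\bar\omega-\omega)(V-\omega)^{-1}(T+V-z)(T-z+\bar\omega)^{-1}.$$

By continuity, $\Theta(u)$ differs by a constant from $\operatorname{Im}\operatorname{tr}\log(T+V-z)-\sum_x\arg(V_x-\omega)$. The true potential gives the iid phases $u_x=\zeta_x$. Let $a=\mathbb E\zeta$. The homogeneous potential $z-\xi=\omega+1/g$ gives

$$u^0=1+(\omega-\bar\omega)g=(1-\epsilon)a,\qquad R^0=\frac{G(\xi)-g}{(\omega-\bar\omega)g^2}.\tag{9}$$

Note that $R^0$ has zero diagonal. Compare these two potentials, apply (3) to $\mu_\omega$, and use $d_K(\mu,\mu_\omega)\le\epsilon$. The result is

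$$\Big|N_H(z)-N_{\mu\boxplus\rho_T}(z)+\frac{\mathbb E\Theta(\zeta)-\Theta(u^0)}{\pi n}\Big|\le2\epsilon.\tag{10}$$

***Revealing the potential.—*** Put

$$\theta(t)=\epsilon+(1-\epsilon)e^{-t},\qquad q=\epsilon/\theta,\qquad\lambda=1-q,$$

so that $\theta'=-\lambda\theta$ and $q'=\lambda q$. Initially every site is *active*. An active site has $u_w(t)=\lambda(t)a$ and carries an independent clock of rate $\lambda(t)$. When its clock rings, the site is *revealed*: $u_w$ jumps to $\zeta_w$ and stays there. The jump is $\tau=\zeta_w-\lambda a$, and the motion between jumps compensates it, because $(\lambda a)'=-\lambda\mathbb E\tau$.

An active site may also be *frozen*, by rules given below. It then ceases to be active and keeps its current $u_w$. The expected number of active sites is at most $n\theta(t)$.

Define the deterministic quantities

$$\Gamma=1-\lambda^2|a|^2,\qquad\gamma=\Gamma(0),\qquad v=\lambda\mathbb E|\tau|^2=\lambda(1-|a|^2+q^2|a|^2),\qquad\sigma=\lambda\mathbb E\tau^2,$$

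and $c=v/\Gamma$. Direct computation gives $c\le1$, $\Gamma\ge\max(\gamma,q)$ and $(\theta\Gamma)'=-c\,\theta\Gamma$. We will keep the active entries of $R$ below the nondecreasing function $\delta$ defined by

$$\delta(t)^2=\frac{\Lambda^3}{M\gamma}\exp\Big(\alpha\int_0^tc\Big)$$

until a time $t_2$. The parameters are as follows.

- In Case 1, $\alpha=1$ and $q(t_2)=1/\Lambda$. Here $\delta^2=\Lambda^3/(M\theta\Gamma)$ and $\theta\Gamma\ge\epsilon$.
- In Case 2, $\alpha=1-\kappa$ and $t_2=(1+\kappa/2)\ell$. Here $\lambda=c=1$, $v=\gamma\ge\kappa$, $\sigma$ is constant, and $\delta\le M^{-\kappa/5}$.

In both cases, using (5) in the second,

$$t_2\le2\ell,\qquad\gamma\ge1/M,\qquad M^{-1/2}\le\delta\le\Lambda^{-5},\qquad|\sigma|\le\alpha v.$$

Let $t_1$ be the last time in $[0,t_2]$ with $q^2\le\gamma$. After $t_1$ we have $c\le2q\le4q'$. Hence

$$v\le2\gamma\ \text{ on }[0,t_1],\qquad\int_{t_1}^{t_2}c\le4/\Lambda.\tag{11}$$

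From now on, matrices, vectors and site sums are restricted to the active sites and extended by zero. At a ring we first apply (7) to all active indices, including $w$, then delete $w$, and then test the freezing rules. Expectations of functions of $\tau$ are conditional on the current state.

While $x,y$ are active,

$$R_{xy}(t)=R^0_{xy}+X_{xy}(t)+\int_0^t\sum_w\beta_wR_{xw}R_{wy}\,ds,\qquad\beta_w=\lambda\mathbb E(\tilde\tau_w-\tau),\tag{12}$$

where the martingale $X_{xy}$ is the compensated sum of the jumps (7). Split the diagonal as $r_x=m_x+b_x$, with $m_x=X_{xx}$.

***Freezing the exceptional sites.—*** With $e_x$ the coordinate vectors, define

$$Q_{xy}=|R_{xy}|^2,\quad P=\gamma Q,\quad B_{xy}=\gamma R_{xy}^3,\quad\chi_x=\sqrt\gamma\,Qe_x,\quad\psi_x=\sqrt\gamma\,Re_x,$$

$$J_x=\|P\chi_x\|+\|B\psi_x\|,\qquad I_x=\int_0^t\frac{J_x^2}{\delta^4}ds,\qquad f_x=\gamma\sum_yQ_{xy}^2,\qquad k_x=\gamma\sum_yR_{xy}^2m_y.$$

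Here $R_{xy}^j$ means a power of the entry. Let $K_x(t)$ be the sum of the terms deleted from $k_x$ by freezing up to time $t$, each evaluated when it is deleted. Put

$$Z_x=k_x+K_x-\int_0^t\Big(\sigma\sum_wR_{xw}^2k_w-\lambda k_x\Big)ds.\tag{13}$$

An active site $x$ is frozen as soon as one of the following holds:

1. $t\le t_1$ and $I_x\ge\Lambda^3$.
2. $t\le t_1$ and $f_x\ge\delta^2/\Lambda^2$.
3. $|X_{xy}|\ge\delta/1000$ for some active $y$, possibly $y=x$.
4. $t\le t_1$ and $|Z_x|\ge\Lambda^2\delta^2$.
5. $|b_x|\ge\delta/50$.

All offending sites are frozen simultaneously. This decreases $f$ and leaves $I,X,Z,b$ unchanged, so the remaining sites violate no rule. Every process attached to a site or a pair is stopped when one of its sites ceases to be active.

By (8) and (9), $P(0)$ is $p_\xi$ times a number in $[0,1]$. Thus $Q_{xy}(0)$ and $f_x(0)$ are at most $\delta(0)^2/\Lambda^3$, and no site is frozen initially.

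Active sites have $|r_x|\le\delta/40$. Therefore $|\tilde\tau_w|\le2|\tau|\le4$, and

$$|\beta_w|\le2v|r_w|,\qquad\beta_w=\sigma r_w+O(v\delta^2),\qquad\lambda\mathbb E\tilde\tau_w^2=\sigma+O(v\delta).\tag{14}$$

We also have, at all times,

$$\Gamma\sum_wQ_{xw}\le1+\delta,\qquad\|\Gamma R\|\le3,\qquad|R_{xy}|\le\delta.\tag{15}$$

The first two bounds follow by restricting (8) to the active sites, which gives $\Gamma\|R\|^2\le1+2\|R\|$. For the third, the integrand in (12) is at most $c\delta/10\le\frac25\delta'$ in modulus. In particular,

$$\|P\|\le2,\qquad\|\psi_x\|^2\le2,\qquad\|\chi_x\|^2\le2\delta^2,\qquad\gamma(Q^2)_{xy}\le2\delta^2.$$

**Proposition.** *The number $F(t)$ of sites frozen by time $t$ satisfies $\mathbb EF(t_2)\le ne^{-\ell^2}$.*

The next five parts prove this, one rule at a time. We use Freedman's inequality [10]: a complex martingale starting at zero, with jumps at most $A_1$ and predictable quadratic variation at most $A_2$, ever reaches modulus $s$ with probability at most

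$$4\exp\big[-s^2/C(A_2+A_1s)\big].$$

We apply it to normalized martingales $\tilde Y=\int\delta^{-j}dY$. Integration by parts gives $|Y(t)|\le2\delta(t)^j\sup|\tilde Y|$.

***Rule 1: the kernel $P$ has few large eigenvalues.—*** Let $t\le t_1$ and $s(t)=\Lambda\delta(t)$. For a Hermitian matrix $A$, put

$$[A]_s=\operatorname{tr}(|A|-s)_+=\min\{\|A-A'\|_1:A'=A'^*,\ \|A'\|\le s\},$$

where $\|\cdot\|_1$ is the trace norm. This quantity does not increase under compression, and $[A+A']_{s+s'}\le[A]_s+[A']_{s'}$.

Before deletion, a ring at $w$ changes $P$ by

$$\Delta_w=\tilde\tau_wY_w+(\tilde\tau_wY_w)^*+|\tilde\tau_w|^2\chi_w\chi_w^{\mathsf T},\qquad Y_w=D_w\,\gamma\bar R\,D_w,$$

where $D_w=\operatorname{diag}(Re_w)$. By (15), both $Y_w^*Y_w$ and $Y_wY_w^*$ are bounded by $9\delta^2D_w^*D_w$. Moreover $\gamma\sum_wD_w^*D_w\preceq2$ and $\gamma\sum_w\chi_w\chi_w^{\mathsf T}=P^2$. With (11), this gives

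$$\|\Delta_w\|\le C\delta^2,\qquad\sum_w\lambda\mathbb E\Delta_w^2\preceq C\delta^2.$$

Let $\mathcal M$ be the compensated sum of these matrix jumps. Fix $t$ and put $\vartheta=\pm1/\delta(t)$. As in [11], the Golden–Thompson inequality gives, at all earlier times,

$$\operatorname{tr}e^{\vartheta(\mathcal M+\Delta_w)}\le\operatorname{tr}e^{\vartheta\mathcal M}(1+\vartheta\Delta_w+\vartheta^2\Delta_w^2).$$

The compensator cancels the linear term. Hence $\mathbb E\operatorname{tr}e^{\vartheta\mathcal M(t)}\le ne^{Ct}$. Since $|\vartheta|\le\sqrt M$, condition (4) gives $\operatorname{tr}\cosh\vartheta P(0)\le nM$. It follows that

$$[P(0)]_{s(t)/3}+\mathbb E[\mathcal M(t)]_{s(t)/3}\le nM^Ce^{-\Lambda/3}.$$

Now $P(t)$ is the compression to the active sites of

$$P(0)+\mathcal M(t)+\int_0^t(A+A^*+W),\qquad A=\sum_w\beta_wY_w,\quad W=\sum_w\lambda\mathbb E|\tilde\tau_w|^2\chi_w\chi_w^{\mathsf T}.$$

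The symmetric matrix $A$ has entries $\gamma\bar R_{xy}(R\beta R)_{xy}$, with $\beta$ viewed as a diagonal matrix. Its absolute row sums are at most $\gamma\|Re_x\|\|R\beta Re_x\|\le C\delta$, so $\|A\|\le C\delta$. Also $0\preceq W\preceq8P^2$, so $[W]_{8s^2}\le32[P]_s$.

Since $\int_0^t(C\delta+8s^2)\le s(t)/3$, we obtain

$$\mathbb E[P(t)]_{s(t)}\le nM^Ce^{-\Lambda/3}+32\int_0^t\mathbb E[P(t')]_{s(t')}\,dt'.$$

Gronwall's inequality yields $\mathbb E[P]_s\le ne^{-\Lambda/4}$.

Let $j$ be the largest even integer not exceeding $\ell^3/4$. Then $e^{-\Lambda/4}\le s^{j+1}$, and therefore

$$\mathbb E\operatorname{tr}P^j\le n(2s)^j+2^j\,\mathbb E[P]_s/s\le2n(2s)^j.$$

Expanding the trace and using $|B_{xy}|\le\delta P_{xy}$ gives $\operatorname{tr}|B|^j\le\delta^j\operatorname{tr}P^j$. By Jensen's inequality, $\|B\psi_x\|^j\le\|\psi_x\|^{j-2}\langle\psi_x,|B|^j\psi_x\rangle$, and likewise for $P\chi_x$. Both $\sum_x\psi_x\psi_x^*$ and $\sum_x\chi_x\chi_x^{\mathsf T}$ have norm at most $9M$. As $M^{1/j}\le C$,

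$$\Big(\frac1n\mathbb E\sum_xJ_x^j\Big)^{1/j}\le C\Lambda\delta^2.\tag{16}$$

By the inequalities of Minkowski and Markov, Rule 1 freezes an expected fraction at most $(C\ell/\Lambda)^{j/2}\le e^{-j}$.

***Rule 2: fourth powers of a row.—*** Before deletion, a ring at $w$ changes $f_x$ by $4\operatorname{Re}(\tilde\tau_wl_w)+\mathcal E_w$, where

$$l_w=R_{xw}\,\gamma\sum_yR_{wy}Q_{xy}\bar R_{xy},\qquad|\mathcal E_w|\le C|\tau|^2Q_{xw}\big(\gamma(Q^2)_{xw}+\delta^4\big).$$

From (15) and Cauchy–Schwarz,

$$|l_w|\le C\delta^3,\qquad\gamma\sum_w|l_w|^2\le C\delta^6,\qquad\gamma\sum_w|l_w|\le C\delta^2.$$

The last two bounds use $\|\gamma R\|\le3$. In addition, $\gamma^2\sum_wQ_{xw}(Q^2)_{xw}=\langle\chi_x,P\chi_x\rangle\le2\delta J_x$.

Deletions only decrease $f_x$. On $[0,t_1]$ the remaining increments have drift

$$4\operatorname{Re}\sum_w\beta_wl_w+\sum_w\lambda\mathbb E\mathcal E_w=O(\delta^3+\delta J_x).\tag{17}$$

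By Rule 1, its integral is $O(\delta^3\sqrt{\ell\Lambda^3})$. The martingale part, normalized by $\delta^{-3}$, has bounded jumps and quadratic variation at most $C\ell$. Thus, except with probability $Ce^{-\Lambda/C}$,

$$f_x\le\delta^2/\Lambda^3+\Lambda^2\delta^3<\delta^2/\Lambda^2$$

throughout, and Rule 2 does not freeze $x$.

***Rule 3: individual entries.—*** The martingale $\tilde X_{xy}=\int\delta^{-1}dX_{xy}$ has jumps at most $4\delta$. Its quadratic variation grows at rate at most $4v\delta^{-2}(Q^2)_{xy}$. Before $t_1$ this is at most $8\delta^{-2}\sqrt{f_xf_y}\le8/\Lambda^2$, and afterwards it is at most $8c$. By (11), the total is at most $C/\Lambda$.

We need a bound that can be summed over $y$. The quadratic variations sum over $y$ to at most $C\ell M^2$. By Doob's inequality, the probabilities that $|\tilde X_{xy}|$ reaches $1/8000$ also sum to at most $C\ell M^2$. To trigger Rule 3, the martingale must then move a further distance $1/4000$, which has conditional probability at most $4e^{-\Lambda/C}$. So Rule 3 freezes $x$ with probability at most $C\ell M^2e^{-\Lambda/C}$.

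***Rule 4: cancellation in the diagonal drift.—*** The obvious bound on $k_x$ is $O(\delta)$, but we need nearly $\delta^2$. A ring at $w$ changes $m_y$ by $\tilde\tau_wR_{yw}^2$. Before deletion, it therefore changes $k_x$ by

$$\tilde\tau_w(L^{(1)}_w+L^{(2)}_w)+\tilde\tau_w^2(R_{xw}^2k_w+L^{(3)}_w)+\tilde\tau_w^3L^{(4)}_w,$$

where, with $m=\operatorname{diag}(m_y)$,

$$L^{(1)}_w=2R_{xw}(\gamma RmR)_{wx},\qquad L^{(2)}_w=\gamma\sum_yR_{xy}^2R_{yw}^2,$$
$$L^{(3)}_w=2R_{xw}(BR)_{wx},\qquad L^{(4)}_w=R_{xw}^2\,\gamma\sum_yR_{wy}^4.$$

By (15), each of these is $O(\delta^2)$, and

$$\gamma\sum_w|L^{(1)}_w|\le C\delta,\qquad\gamma\sum_w|L^{(1)}_w|^2\le C\delta^4,\qquad\gamma\sum_w|L^{(2)}_w|^2\le\|P\chi_x\|^2,$$
$$\gamma\sum_w|L^{(3)}_w|\le C\|B\psi_x\|,\qquad\gamma\sum_w|L^{(4)}_w|\le C\delta^2,$$
$$|R_{xw}^2k_w|+|L^{(3)}_w|+|L^{(4)}_w|\le C\delta^2|R_{xw}|.$$

Deleting $w$ then subtracts $\gamma R_{xw}^2m_w+O(\gamma Q_{xw}\delta^2)$. Between rings, $k_x$ moves with velocity $-\lambda\sum_w(L^{(1)}_w\mathbb E\tau+L^{(2)}_w\mathbb E\tilde\tau_w)$.

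Consequently $L^{(2)}$ drops out of the drift, and $L^{(1)}$ enters it only through $\sum_w\beta_wL^{(1)}_w=O(\delta^2)$. By (14), the terms $\tilde\tau_w^2R_{xw}^2k_w$ and the deletions produce the integrand of (13), up to $O(\delta^2)$.

So on $[0,t_1]$ the process $Z_x$ has drift $O(\delta^2+J_x)$, jumps $O(\delta^2)$, and quadratic variation rate $O(\delta^4+J_x^2)$. By Rule 1, the integrated drift is $O(\delta^2\sqrt{\ell\Lambda^3})$, and the martingale part normalized by $\delta^{-2}$ has quadratic variation at most $C\Lambda^3$. Rule 4 therefore freezes $x$ with probability at most $Ce^{-\Lambda/C}$.

Altogether, the number $F_*$ of sites frozen by Rules 1–4 satisfies

$$\mathbb EF_*\le ne^{-\ell^3/C}.\tag{18}$$

***Rule 5: freezing spreads slowly.—*** This step is deterministic. Let $U(t,s)$ be the propagator of the linear equation $\varphi'=|\sigma|Q\varphi$. Its entries are nonnegative and nondecreasing in $t$. The row and column sums of $|\sigma|Q$ are at most $\alpha c(1+\delta)$. Those of $U(t,s)$ are therefore at most

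$$\exp\int_s^t\alpha c(1+\delta)\le2\delta(t)^2/\delta(s)^2\le2M.\tag{19}$$

Between freezings, (13) and Rule 4 give, componentwise on the active sites,

$$\frac d{dt}|k-Z|\le|\sigma|Q|k-Z|+3\Lambda^2\delta^2\qquad(t\le t_1).$$

Freezing a site $y$ changes the vector $k$ by at most $\sum_x\gamma Q_{xy}|m_y|\le1$ in the sum norm. This holds even directly after a ring, because (8) still applies and $|r_y|,|m_y|\le\delta$. Duhamel's formula gives

$$|k_x(t)|\le C\ell\Lambda^2\delta(t)^2+\varphi_x(t),\qquad\varphi_x\ge0,\qquad\sum_x\varphi_x(t)\le2MF(t)\qquad(t\le t_1).\tag{20}$$

Next, (12) and (14) give

$$\frac d{dt}|b|\le|\sigma|Q|b|+\frac{|\sigma|}\gamma|k|+C\delta^2,\qquad b(0)=0.\tag{21}$$

Fix $t_0\le t_2$ and put $s_0=\min\{(t_0-1)_+,t_1\}$. Before $s_0$, insert (20) into (21) and use $|\sigma|\le2\gamma$. After $s_0$, use the bound $|\sigma||k_x|/\gamma\le c(1+\delta)\delta/1000$, which follows from Rule 3. Since $\int_{s_0}^{t_0}c\le1$, the latter source contributes less than $\delta/500$. Hence, for all $t\le t_0$,

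$$|b_x(t)|\le C\ell^2\Lambda^2\delta(t)^2+\frac{\delta(t)}{500}+\Phi_x,\qquad\Phi=2\int_0^{s_0}U(t_0,s)\varphi(s)\,ds.\tag{22}$$

The entries of $\Phi$ sum to at most $C\ell M^2F(t_0-1)$, where $F=0$ at negative times. A site frozen by Rule 5 up to time $t_0$ must have $\Phi_x\ge M^{-1/2}/100$. Therefore

$$F(t_0)\le F_*+M^3F(t_0-1).$$

Iterating at most $2\ell+1$ times gives $F(t_2)\le e^{C\ell^2}F_*$. Together with (18), this proves the Proposition. ∎

***The uniform bound.—*** We now prove Theorem 1. By (7), $\Theta(u(t))$ has drift

$$\sum_w\lambda\,\mathbb E\operatorname{Im}\big[\log(1-\tau r_w)+\tau r_w\big]=\sum_w\Big[-\tfrac12\operatorname{Im}(\sigma r_w^2)+O(v\delta^3)\Big].\tag{23}$$

Freezing causes no jump in $\Theta$. In Case 1 we have $\theta v\delta^2=c\Lambda^3/M$, so

$$|\mathbb E\Theta(u(t_2))-\Theta(u^0)|\le Cn\ell\Lambda^3/M.$$

At time $t_2$, reveal all the active and frozen sites. Each changes $\Theta$ by less than $\pi$, so

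$$|\mathbb E\Theta(\zeta)-\mathbb E\Theta(u(t_2))|\le\pi n\big(\theta(t_2)+e^{-\ell^2}\big).\tag{24}$$

Here $\theta(t_2)=\epsilon\Lambda=\ell^{56}/M$. Insert these bounds into (10) and take the supremum over $z$. ∎

***The crossing term.—*** We now prove Theorem 2. In Case 2 we have $t_1=t_2$ and

$$e^{-t}\delta^3\le C\Lambda^3M^{-1-\kappa/5}.$$

Call an error *negligible* if its total variation on $[0,t_2]$ is at most $\Lambda^CM^{-1-\kappa/5}$. Define

$$S_4=\frac1n\mathbb E\sum_{x,y}R_{xy}^4,\qquad S_2=\frac1n\mathbb E\sum_xm_x^2.$$

Each frozen site changes either sum by $O(1)$, so the effect of freezing is negligible.

The computation leading to (17) applies equally to $\sum_yR_{xy}^4$, with $R_{xy}^3$ in place of $Q_{xy}\bar R_{xy}$. By (16) and Hölder's inequality, $n^{-1}\mathbb E\sum_xJ_x\le C\Lambda e^{-t}\delta^2$. So the drift before deletions is negligible. Deleting $w$ removes $2\sum_yR_{wy}^4+O(\delta^3)$ from the double sum.

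For $S_2$, the martingale increments contribute drift $\sum_{x,w}R_{xw}^4\,\mathbb E\tilde\tau_w^2$, and deleting $w$ removes $m_w^2+O(\delta^3)$. Thus, up to negligible errors,

$$dS_4=-2S_4\,dt,\qquad dS_2=(\sigma S_4-S_2)\,dt,\qquad S_2(0)=0.$$

It follows that

$$S_2(t)=\sigma S_4(0)(e^{-t}-e^{-2t})+O(\Lambda^CM^{-1-\kappa/5}).$$

Using (20) in (21) on the whole time interval gives

$$n^{-1}\mathbb E\sum_x|b_x|\le C\ell^2\Lambda^2e^{-t}\delta^2+M^3e^{-\ell^2}.$$

Since $r_x^2=m_x^2+O(\delta|b_x|)$, we may replace $r_w^2$ by $m_w^2$ in (23). Integrating and using (24), we find

$$\frac{\mathbb E\Theta(\zeta)-\Theta(u^0)}n=-\frac14\operatorname{Im}\big[\sigma^2S_4(0)\big]+O(M^{-1-\kappa/6}).$$

Finally, $\tau=-(\omega-\bar\omega)g^2\mathsf t$. By (9), $\sigma^2S_4(0)$ is exactly the bracket in (6). Equation (10) completes the proof. ∎

***Application to the Anderson Hamiltonian.—*** On $\ell^2(\mathbb Z^d)$, let $T$ be real, symmetric and of finite range. Assume that it is invariant under translations, coordinate permutations and coordinate reflections. Now $\rho_H$ and $\rho_T$ denote the mean spectral measures at the origin.

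**Theorem 3.** *(a) The bound (1) holds for every such $T$ and every $\mu$, with an absolute constant.*

*In (b) and (c), let $T$ be nearest-neighbor hopping with amplitude $(2d)^{-1/2}$, and let $\mu$ be fixed.*

*(b) Let $\mu$ be Gaussian with positive variance. For every bounded subset of $\mathbb C^+$ there is $\kappa>0$ such that, uniformly on that set as $d\to\infty$,*
$$N_H(z)-N_\boxplus(z)=\frac1{8\pi d}\operatorname{Im}\big[(\mathbb E\mathsf t^2)^2(1+\xi g)^4\big]+O(d^{-1-\kappa/6}).\tag{25}$$
*The same holds on bounded intervals of real energies $E$, with $(\omega,\xi)$ taken at any limit point as $z\to E+i0$.*

*(c) Let $\mu$ have finite variance and at least three points in its support. Then $\liminf_{d\to\infty}d\cdot d_K(\rho_H,\rho_\boxplus)>0$.*

*Proof of (a).* We may assume that $T$ is nonscalar and $d\ge36$. Periodize $T$ on a torus of large odd side $L$. The function $p_w(0,\cdot)$ is invariant under coordinate permutations and reflections. A point $y$ with $s\ge1$ nonzero coordinates has an orbit of size at least $2^s\binom ds\ge2d$. This gives the first condition in (4) with $M=d$.

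The eigenvalues of $p_w$ are its Fourier coefficients. By convexity, it suffices to verify the second condition for the uniform measure on a single orbit. Its Fourier transform is the average of $\prod_{i:y_i\ne0}\cos(y_ik_i)$ over permutations of the coordinates of $k$.

Following Hoeffding [12], write this as a mixture of averages of $j=\lfloor d/s\rfloor$ such products on disjoint sets of coordinates. For uniform $k$ these products are independent and bounded by $1$, with mean $0$ and variance $2^{-s}$. Since $d/j\le2s$ and $\sqrt d/j\le s/3$, each average $A$ satisfies

$$\mathbb Ee^{\pm\sqrt dA}\le\Big(1+2^{-s}\frac d{2j^2}e^{s/3}\Big)^j\le\exp\big(s2^{-s}e^{s/3}\big)\le e^2.$$

So $T$ has coordination $d$, and Theorem 1 applies for every large odd $L$. As $L\to\infty$, the mean spectral measures converge weakly, by strong resolvent convergence. Their free convolutions converge too. The Kolmogorov distance is lower semicontinuous under weak convergence, and (a) follows.

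*Proof of (b) and (c).* We first show that (25) holds whenever $\mu$ has at least three support points, $\omega$ stays in a compact subset of $\mathbb C^+$, and $\operatorname{Im}\xi$ is bounded below.

The left side of (5) is twice the smaller eigenvalue of the covariance matrix of the planar vector $\zeta$. It is continuous in $\omega$, and it is positive because three points of a circle are not collinear. For fixed $z$ and $d$, the subordination points of the tori converge to those of $\mathbb Z^d$, by compactness and uniqueness. So Theorem 2 applies on all large tori, with a uniform $\kappa$.

The equation $((T-\xi)G)_{00}=1$ gives $G_{0y}=(1+\xi g)/\sqrt{2d}$ for each neighbor $y$ of the origin. For any other $y\ne0$, choose two coordinates in which at least two steps in total are needed to reach $y$. The hopping in these coordinates has norm $O(d^{-1/2})$. Expanding $G$ in it, the terms of order zero and one vanish at $(0,y)$, so $G_{0y}=O(1/d)$. Since $\sum_y|G_{0y}|^2=O(1)$,

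$$\sum_{y\ne0}G_{0y}^4=\frac{(1+\xi g)^4}{2d}+O(d^{-2}).$$

Letting $L\to\infty$ in (6) gives (25).

For (b), recall that for a nondegenerate Gaussian law, $h$ extends to a bounded continuous function on the closed upper half-plane, with $\operatorname{Im}h>0$ everywhere. The characteristic function of $\rho_T$ is the Bessel power $J_0(t\sqrt{2/d})^d$. It converges in $L^1$ to $e^{-t^2/2}$, as in the local central limit theorem. Hence $g_T$ converges uniformly on $\mathbb C^+$ to the standard Gaussian transform.

For bounded $z$, the point $\xi=z+h_\mu(\omega)$ is bounded. So, for large $d$, $\omega=z+h_T(\xi)$ lies in a fixed compact subset of $\mathbb C^+$. In turn, $\operatorname{Im}\xi\ge\operatorname{Im}h_\mu(\omega)$ is bounded below. This proves (25). We may pass to the real axis because neither measure has atoms: $\rho_H$ by Wegner's bound for single-site laws of bounded density [13], and $\rho_\boxplus$ because $g$ is bounded.

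For (c), we have $|\omega-z|\le1/\operatorname{Im}z$ and $\operatorname{Im}\omega,\operatorname{Im}\xi\ge\operatorname{Im}z$. Thus (25) holds at each fixed $z$. Let $z\to\infty$ along the ray $\arg z=\pi/16$. Uniformly in $d$, we have $\xi/z\to1$, and $\mathbb E\mathsf t^2\to\operatorname{Var}\mu$ by dominated convergence. Also $1+\xi g=-\xi^{-2}+O(|\xi|^{-3})$, since $\rho_T$ has mean $0$, variance $1$ and fourth moment at most $3$.

The bracket in (25) is therefore $(\operatorname{Var}\mu)^2z^{-8}(1+o(1))$, and $z^{-8}$ is purely imaginary. Fixing one sufficiently large $z$ on the ray proves (c). ∎

The last computation recovers the term isolated in [3]. The two alternating words of length eight contribute $(\operatorname{Var}\mu)^2/d$ to the moment discrepancy, which matches the $z^{-8}$ term of (25). Inside the spectrum the same diagram gives the leading error, with the potential replaced by $\mathsf t$ and the hopping replaced by $G(\xi)$.

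***Comparison with other results.—*** Neu and Speicher [2] proved that the approximation is exact when the site variables are themselves free. For independent variables, the order $1/d$ and the role of crossing diagrams were predicted by perturbation theory [4–6]. We know of no earlier proof of a rate that is uniform in the energy and the single-site law, or of the leading correction at real energies.

Bao, Erdős and Schnelli [14] obtained a nearly optimal bulk rate for free addition when one matrix is rotated by a Haar matrix. Imbert [15] obtained rates for permutation invariant matrices at spectral parameters away from the spectrum. Knowles and Polzer [16] expanded the DOS of a related model in the concentration of defects. In fixed dimension and at weak disorder, Refs. [17–19] treat diffusion and delocalization, which we do not address. Their small parameter is the noise strength, which is unrestricted in (1).

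Several parts of the proof have precedents. Introducing randomness along a self-consistent flow follows von Soosten and Warzel [20]. The fourth-power row sum is central in Black, Drogin and Hernández [17]. Controlling its cubic drift through the kernel $|G_{xy}|^2$ appears in [18], as explained by Yang and Yin [19]. They use the pseudoinverse of a weighted Laplacian, where we use the scarcity of large eigenvalues. Kyng and Sachdeva [21] analyzed elimination in random order with matrix martingales, and freezing dangerous variables goes back to Beck [22]. The uniformity in $\mu$ and $E$ here comes from the bounded phase variables, the Cauchy admixture and the cancellation in $k_x$. Together they remove the need for any stability assumption on (2) in Theorem 1.

To summarize, on cubic lattices the worst error of the free integrated DOS, over all iid potentials and all energies, is $d^{-1+o(1)}$. The result is asymptotic. We have not optimized the logarithmic factor, and (1) gives no useful numerical bound for $d\le3$. Whether the logarithms can be removed, and whether the densities themselves are pointwise close, are not settled here.
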